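# Viscosity Solutions of MinSup Problems with Quasi-equilibrium Constraints: a Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lignola and Morgan regularize MinSup problems with quasi-equilibrium constraints in Banach spaces by relaxing the lower level. We give a short, self-contained proof of their two results, under their convexity, monotonicity, continuity and coercivity assumptions. First, the relaxed values converge to the exact value; here we need neither subcontinuity of the constraint map nor reflexivity. Second, if the leader's set is sequentially compact, the strict relaxation with tolerance $\varepsilon$ yields a viscosity solution. Their existence theorem makes a further assertion, for the tolerance $\varepsilon\|u-v\|$. We disprove it by a one-dimensional example and show that it becomes true with the tolerance $\varepsilon+\varepsilon\|u-v\|$.

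## 1 Introduction

Let $H$ be a nonempty closed subset of a Hausdorff space $(X,\tau)$ and let $K$ be a closed convex subset of a real Banach space $E$. The data are two functions $h:H\times E\times E\to\mathbb R$ and $f:H\times K\to\mathbb R\cup\{+\infty\}$, and a map $S$ assigning a nonempty subset of $K$ to each point of $H\times K$. When a leader chooses $x\in H$, the possible responses are the quasi-equilibria

$$\mathcal Q(x)=\{u\in K:\ u\in S(x,u)\ \text{ and }\ h(x,u,v)\le 0\ \ \forall\,v\in S(x,u)\}.$$

A pessimistic leader faces the problem

$$(MS)\qquad \text{minimize }\ F(x)=\sup_{u\in\mathcal Q(x)}f(x,u)\ \text{ over } H,$$

whose value $\omega=\inf_H F$ need not be attained.

For $\varepsilon>0$, each row below defines a set of approximate responses $u\in K$ to $x$. The first four rows come from Lignola and Morgan [7]; we add the last one.

| set | $d(u,S(x,u))$ | $h(x,u,v)$, for all $v\in S(x,u)$ |
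|---|---|---|
| $\mathcal Q^\varepsilon(x)$ | $\le\varepsilon$ | $\le\varepsilon$ |
| $\mathfrak S^\varepsilon(x)$ | $<\varepsilon$ | $<\varepsilon$ |
| $\mathcal T^\varepsilon(x)$ | $\le\varepsilon$ | $\le\varepsilon\lVert u-v\rVert$ |
| $\mathcal S^\varepsilon(x)$ | $<\varepsilon$ | $<\varepsilon\lVert u-v\rVert$ if $v\ne u$ |
| $\mathcal W^\varepsilon(x)$ | $<\varepsilon$ | $<\varepsilon+\varepsilon\lVert u-v\rVert$ |

For any family $\mathfrak D=\{\mathfrak D^\varepsilon,\ \varepsilon>0\}$ of set-valued maps from $H$ to $K$, put

$$F^{\mathfrak D}_\varepsilon(x)=\sup_{u\in\mathfrak D^\varepsilon(x)}f(x,u),\qquad m^{\mathfrak D}_\varepsilon=\inf_{x\in H}F^{\mathfrak D}_\varepsilon(x).$$

Roughly, a $\mathfrak D$-viscosity solution is a limit of minimizers of $F^{\mathfrak D}_\varepsilon$ whose values tend to $\omega$. The notion has its origin in Attouch [1].

The main theorem of [7], Corollary 4.2, assumes that $H$ is sequentially compact and that conditions i)–ix) of Section 2 hold. It asserts that an $\mathfrak S$-viscosity solution exists and that, if $E$ is reflexive, an $\mathcal S$-viscosity solution exists too.

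We prove the first assertion under exactly these hypotheses (Theorem 4.1). On the way we obtain the convergence of all the approximate values under i)–vi) alone (Corollary 3.1). **The second assertion is false as stated** (Example 4.1), so we prove it with $\mathcal W$ in place of $\mathcal S$, without reflexivity. Our numbering and corrections refer to the working paper [7]; we have not seen the full text of its journal version [8].

The proof in [7] goes through seven propositions and a theorem on marginal functions, and the proofs of three of those propositions are left wholly or partly to other papers. Ours consists of four arguments of a few lines each and invokes only textbook facts about weak convergence. The savings are the following.

- The semicontinuity properties of $(x,u)\mapsto d(u,S(x,u))$, developed in [7, Propositions 2.2 and 2.3], are not needed. A single nearby point of $S(x,u)$ replaces them, and this also removes subcontinuity and reflexivity from the convergence results.
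- No auxiliary Minty problem is introduced. One test point excludes a non-solution as a limit.
- All the relaxations lie between $\mathcal Q$ and $\mathcal W^{2\varepsilon}$. So the passage to the limit, made in each of [7, Propositions 3.1, 3.2 and 4.1], is made once.

The overall plan, which combines closedness as $\varepsilon\to0$ with lower semicontinuity for fixed $\varepsilon$, is that of [7], and the individual devices are classical. Strict $\varepsilon$-solutions were used by Loridan and Morgan [11]. The test point comes from Minty's argument [12]; see [3] and [6, Lemma 3.1] for equilibrium versions. The attainment of the minimum is Berge's argument [2], in the sequential form of [5]. For related results with an optimization problem at the lower level, see [9], [10] and [13, Theorem 2.3.4].

## 2 Preliminaries and auxiliary results

Throughout, $x,x_n\in H$ and $u,u_n,v,v_n\in K$. We write $\to$ for convergence in $\tau$ or in norm, and $\rightharpoonup$ for weak convergence. Being closed and convex, $K$ contains the weak limits of its sequences. As in [7], we always suppose that $h(x,u,u)=0$ and $\mathcal Q(x)\neq\emptyset$.

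The following conditions will be used.

**i)** $S$ has convex values and, whenever $x_n\to x$ and $u_n\rightharpoonup u$:

- (*closedness*) if $v_n\in S(x_n,u_n)$ and $v_n\rightharpoonup v$, then $v\in S(x,u)$;
- (*lower semicontinuity*) every $v\in S(x,u)$ is the norm limit of points $v_n\in S(x_n,u_n)$.

**ii)** $h(x,u,\cdot)$ is concave on $K$.

**iii)** $h(x,\cdot,v)$ is lower semicontinuous on every segment of $K$.

**iv)** If $x_n\to x$, $u_n\rightharpoonup u$ and $v_n\to v$, then $\liminf_n h(x_n,u_n,v_n)\ge -h(x,v,u)$.

**v)** For each $c\in\mathbb R$, some weakly sequentially compact set contains $\{u\in K: f(x,u)\ge c\}$ for all $x$.

**vi)** For each $x$ there is a sequence $x_n\to x$ such that $\limsup_n f(x_n,u_n)\le f(x,u)$ whenever $u_n\rightharpoonup u$.

**vii)** If $x_n\to x$ and $u_n\rightharpoonup u$, then $f(x,u)\le\liminf_n f(x_n,u_n)$.

**viii)** (*subcontinuity*) If $x_n\to x$, $u_n\rightharpoonup u$ and $v_n\in S(x_n,u_n)$, then $(v_n)_n$ has a weakly convergent subsequence.

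**ix)** For each $u$ and each sequence $x_n\to x$ there is a sequence $u_n\to u$ such that $\limsup_n h(x_n,u_n,v_n)\le h(x,u,v)$ whenever $v_n\rightharpoonup v$.

Conditions i)–vi) and viii) together are the hypotheses of [7, Proposition 3.1]. Condition vii) is the one added in [7, Corollary 4.2], and ix) is condition ii) of [7, Proposition 4.2]. The two continuity requirements in i) are known as weak Mosco continuity [4].

The inequalities in vi) and ix) also hold along subsequences: complete a weakly convergent subsequence by placing its limit at the missing indices.

We consider two properties of a family $\mathfrak D$:

$R_0)$ $\ \mathcal Q(x)\subseteq\mathfrak D^\varepsilon(x)$ for all $x$ and $\varepsilon$;

$R_1)$ if $x_n\to x$, $\varepsilon_n\downarrow0$ and $u_n\in\mathfrak D^{\varepsilon_n}(x_n)$, then the limit of any weakly convergent subsequence of $(u_n)_n$ lies in $\mathcal Q(x)$.

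**Proposition 2.1** *Under i)–iv), each of the five families of Section 1 satisfies $R_0)$ and $R_1)$.*

**Proof**
The definitions give $\mathcal Q(x)\subseteq\mathfrak D^\varepsilon(x)\subseteq\mathcal W^{2\varepsilon}(x)$ for each family. So it suffices to show that $u\in\mathcal Q(x)$ whenever $x_n\to x$, $\varepsilon_n\downarrow0$, $u_n\in\mathcal W^{\varepsilon_n}(x_n)$ and $u_n\rightharpoonup u$.

Pick $z_n\in S(x_n,u_n)$ with $\|z_n-u_n\|<\varepsilon_n$. Then $z_n\rightharpoonup u$, and closedness gives $u\in S(x,u)$.

Suppose that $h(x,u,v)>0$ for some $v\in S(x,u)$. By iii), for small $t\in\,]0,1[$ the point $y=(1-t)u+tv\in S(x,u)$ satisfies $h(x,y,v)>0$. By ii),

$$0=h(x,y,y)\ge(1-t)\,h(x,y,u)+t\,h(x,y,v),$$

so $h(x,y,u)<0$. Take $y_n\in S(x_n,u_n)$ with $y_n\to y$. Since weakly convergent sequences are bounded, iv) gives the contradiction

$$0<-h(x,y,u)\le\liminf_n h(x_n,u_n,y_n)\le\lim_n\varepsilon_n\big(1+\|u_n-y_n\|\big)=0.\qquad\square$$

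## 3 Convergence of the approximate values

**Proposition 3.1** *Assume v) and vi). If $\mathfrak D$ satisfies $R_0)$ and $R_1)$, then $\lim_{\varepsilon\to0}m^{\mathfrak D}_\varepsilon=\omega$.*

**Proof**
By $R_0)$, $m^{\mathfrak D}_\varepsilon\ge\omega$. It remains to show that $\omega\ge c$ for every real $c<\limsup_{\varepsilon\to0}m^{\mathfrak D}_\varepsilon$. Choose $\varepsilon_n\downarrow0$ with $m^{\mathfrak D}_{\varepsilon_n}>c$.

Fix $x\in H$ and take $x_n\to x$ from vi). There are $u_n\in\mathfrak D^{\varepsilon_n}(x_n)$ with $f(x_n,u_n)>c$. By v), a subsequence converges weakly to some $u$. Then $u\in\mathcal Q(x)$ by $R_1)$ and $f(x,u)\ge c$ by vi). Thus $F(x)\ge c$ for every $x$. $\square$

Propositions 2.1 and 3.1 give at once:

**Corollary 3.1** *Under i)–vi), $\lim_{\varepsilon\to0}m^{\mathfrak D}_\varepsilon=\omega$ for each of the five families.*

**Remark 3.1** This contains Propositions 3.1 and 3.2 and Corollary 3.1 of [7]. Those results also assume viii), for which [7, Remark 3.1] offers reflexivity as a substitute. Neither is required here.

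## 4 Viscosity solutions

We recall the two definitions of [7].

**Definition 4.1** *A family $\mathfrak D$ is an inner regularization if it satisfies $R_1)$ and the lower semicontinuity condition*

$R_2)$ *if $\varepsilon>0$, $x_n\to x$ and $u\in\mathfrak D^\varepsilon(x)$, then there is a sequence $u_n\to u$ with $u_n\in\mathfrak D^\varepsilon(x_n)$ for all large $n$.*

**Definition 4.2** *Given an inner regularization $\mathfrak D$, a point $\widetilde x\in H$ is a $\mathfrak D$-viscosity solution of $(MS)$ if there are $\varepsilon_n\downarrow0$ and $x_{\varepsilon_n}\in H$ such that:*

$V_0)$ *$\widetilde x$ lies in the sequential closure of $\{x_{\varepsilon_n},\ n\in\mathbb N\}$;*

$V_1)$ *$x_{\varepsilon_n}$ minimizes $F^{\mathfrak D}_{\varepsilon_n}$ over $H$;*

$V_2)$ *$\lim_n F^{\mathfrak D}_{\varepsilon_n}(x_{\varepsilon_n})=\omega$.*

**Proposition 4.1** *Under i), viii) and ix), the families $\mathfrak S$ and $\mathcal W$ satisfy $R_2)$.*

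**Proof**
Let $x_n\to x$ and $u\in\mathfrak S^\varepsilon(x)$, and take $u_n\to u$ from ix). Pick $z\in S(x,u)$ with $\|u-z\|<\varepsilon$, and $z_n\in S(x_n,u_n)$ with $z_n\to z$. Then $d(u_n,S(x_n,u_n))\le\|u_n-z_n\|<\varepsilon$ for large $n$.

Suppose that, for infinitely many $n$, some $v_n\in S(x_n,u_n)$ has $h(x_n,u_n,v_n)\ge\varepsilon$. By viii) and closedness, a subsequence of these points converges weakly to some $v\in S(x,u)$. Then ix) gives $h(x,u,v)\ge\varepsilon$, contrary to $u\in\mathfrak S^\varepsilon(x)$. Hence $u_n\in\mathfrak S^\varepsilon(x_n)$ for large $n$.

The only property of $h$ used here is ix). The function $h(x,u,v)-\varepsilon\|u-v\|$ inherits ix), because the norm is weakly lower semicontinuous, and the map $\mathfrak S^\varepsilon$ built from this function is $\mathcal W^\varepsilon$. $\square$

**Proposition 4.2** *Let $H$ be sequentially compact and assume v)–vii). For every inner regularization $\mathfrak D$ satisfying $R_0)$, the problem $(MS)$ has a $\mathfrak D$-viscosity solution.*

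**Proof**
Fix $\varepsilon>0$. By compactness, $F^{\mathfrak D}_\varepsilon$ has a minimizing sequence $(x_n)_n$ converging to some $x_\varepsilon\in H$. For any $u\in\mathfrak D^\varepsilon(x_\varepsilon)$, take $u_n\to u$ from $R_2)$. By vii),

$$f(x_\varepsilon,u)\le\liminf_n f(x_n,u_n)\le\lim_n F^{\mathfrak D}_\varepsilon(x_n)=m^{\mathfrak D}_\varepsilon .$$

So $F^{\mathfrak D}_\varepsilon(x_\varepsilon)=m^{\mathfrak D}_\varepsilon$, and these values tend to $\omega$ by Proposition 3.1. For any $\varepsilon_n\downarrow0$, the sequence $(x_{\varepsilon_n})_n$ has a convergent subsequence, whose limit is a $\mathfrak D$-viscosity solution. $\square$

**Theorem 4.1** *Let $H$ be sequentially compact and assume i)–ix). Then $\mathfrak S$ and $\mathcal W$ are inner regularizations, and $(MS)$ has both an $\mathfrak S$-viscosity solution and a $\mathcal W$-viscosity solution.*

**Proof**
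Both families satisfy $R_0)$ and $R_1)$ by Proposition 2.1, and $R_2)$ by Proposition 4.1. Apply Proposition 4.2. $\square$

The proof of the main theorem is now complete. The next example shows that $\mathcal W$ cannot be replaced by $\mathcal S$.

**Example 4.1** Take $X=E=\mathbb R$, $H=K=[0,1]$ and

$$S(x,u)=[0,\min\{1,u+x\}],\qquad h(x,u,v)=v-u,\qquad f(x,u)=x-u .$$

The map $S$ is continuous with compact convex values, $f$ and $h$ are linear, and $h(x,u,v)+h(x,v,u)=0$. Since $H$ and $K$ are compact, i)–ix) all hold, with constant sequences in vi) and ix). Moreover, $E$ is reflexive.

We always have $u\in S(x,u)$, so $u\in\mathcal Q(x)$ exactly when $S(x,u)$ contains no point $v>u$. Hence

$$\mathcal Q(0)=[0,1],\qquad \mathcal Q(x)=\{1\}\quad\text{for }x>0 .$$

Therefore $F(0)=0$ and $F(x)=x-1$ for $x>0$, and $\omega=-1$ is not attained.

Let $0<\varepsilon\le1$. The inequality $v-u<\varepsilon|u-v|$ is true for $v<u$ and false for $v>u$. Thus $\mathcal S^\varepsilon=\mathcal Q$, a map which is not lower semicontinuous at $0$, and $F^{\mathcal S}_\varepsilon=F$ has no minimizer. Both $R_2)$ and $V_1)$ fail, and there is no $\mathcal S$-viscosity solution.

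By contrast, let $0<\varepsilon<1/2$. Then $\mathfrak S^\varepsilon(x)=[0,1]$ for $x<\varepsilon$, and $\mathfrak S^\varepsilon(x)=\,]1-\varepsilon,1]$ for $x\ge\varepsilon$. So $F^{\mathfrak S}_\varepsilon$ attains its minimum $2\varepsilon-1$ at $x_\varepsilon=\varepsilon$, and $0$ is an $\mathfrak S$-viscosity solution.

**Remark 4.1** The gap in [7] lies in the second half of the proof of its Proposition 4.2. There one passes to the limit in $h(x_n,u_n,v_n)\ge\varepsilon\|u_n-v_n\|$, with $v_n\ne u_n$. The limit of $(v_n)_n$ may be $u$ itself, and the resulting inequality $0\ge0$ is no contradiction. The additive term in $\mathcal W^\varepsilon$ rules this case out.

**Remark 4.2** Our Proposition 4.2 is [7, Proposition 4.3] with the inclusion $R_0)$ made explicit. The proof in [7] uses this inclusion tacitly, and it cannot simply be omitted. Indeed, take $H=K=[0,1]$, $S\equiv K$, $h\equiv0$ and $f(x,u)=u$. The family $\mathfrak D^\varepsilon\equiv\{0\}$ satisfies $R_1)$ and $R_2)$, but $m^{\mathfrak D}_\varepsilon=0$ while $\omega=1$.

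## 5 Conclusions

Under i)–vi), one passage to the limit gives the convergence of all the approximate values of [7], in an arbitrary Banach space. When vii)–ix) also hold and $H$ is sequentially compact, two further short arguments give an $\mathfrak S$-viscosity solution. Under the same assumptions the relaxation $\mathcal S$ still approximates the value, but its minimum need not be attained. Adding $\varepsilon$ to its tolerance restores existence.
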